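# A SHORT CONVERGENCE PROOF FOR APPROXIMATE NULLSPACE ITERATIONS FOR KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ito, Kunisch, Schulz and Gherman proved that the approximate nullspace iteration for a linear-quadratic problem converges if the forward, adjoint and design approximations are invertible and their relative errors lie below an explicit threshold. We give a short proof of this theorem, with the same threshold and the same bound for the rate. The blockwise computation of a nilpotent matrix and of its square is replaced by one identity, which restates the definition of the consistent Schur complement. The proof covers cross-terms without change. The version for symmetric data and symmetric positive definite approximations follows by a choice of norm.

**Key words.** KKT systems, nullspace iterations, reduced SQP methods, constraint preconditioners.

**AMS subject classifications.** 65F10, 65K05, 90C20.

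**1. Introduction.** Our subject is the quadratic program

$$
\min_{x,p}\ \frac12\begin{pmatrix}x\\p\end{pmatrix}^{\!\top}\! H\begin{pmatrix}x\\p\end{pmatrix}+f_x^\top x+f_p^\top p
\quad\text{s.t.}\quad C_xx+C_pp+c=0,
\qquad H=\begin{bmatrix}H_x&H_{xp}\\H_{px}&H_p\end{bmatrix}=H^\top,
$$

with state $x\in\mathbb R^{n_x}$, design $p\in\mathbb R^{n_p}$ and a square matrix $C_x$. With the adjoint variable $\lambda\in\mathbb R^{n_x}$, its KKT conditions read

$$
Kv+d=0,\qquad
K:=\begin{bmatrix}H_x&H_{xp}&C_x^\top\\H_{px}&H_p&C_p^\top\\C_x&C_p&0\end{bmatrix},\quad
v:=\begin{pmatrix}x\\p\\\lambda\end{pmatrix},\quad
d:=\begin{pmatrix}f_x\\f_p\\c\end{pmatrix}.
\tag{1.1}
$$

Reduced SQP methods require solves with $C_x$ and $C_x^\top$. These may be carried out with increasing accuracy [HV01], or replaced by fixed approximations [Sch97]. In the second case one chooses invertible matrices $A_f\approx C_x$, $A_a\approx C_x^\top$ and $B$, and runs the approximate nullspace iteration

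$$
v^{k+1}=v^k-R^{-1}(Kv^k+d),\qquad
R:=\begin{bmatrix}0&0&A_a\\0&B&C_p^\top\\A_f&C_p&0\end{bmatrix}.
\tag{1.2}
$$

The matrix $B$ is meant to approximate the consistent Schur complement

$$
S_A:=T_aHT_f,\qquad
T_f:=\begin{bmatrix}-A_f^{-1}C_p\\I\end{bmatrix},\qquad
T_a:=\begin{bmatrix}-C_p^\top A_a^{-1}&I\end{bmatrix}.
\tag{1.3}
$$

Ito, Kunisch, Schulz and Gherman [IKSG, Theorem 2.3] gave an explicit sufficient condition for the convergence of (1.2). They split the iteration matrix into a part $M$ with $M^3=0$ and a perturbation $N$. To prove $M^3=0$, they write out $R^{-1}$ and $M$ and multiply out six blocks of $M^2$. A second such computation handles the cross-terms $H_{xp},H_{px}$, and the norm estimates are repeated for symmetric problems. They also mention, without carrying it out, that one could follow three reduced SQP steps instead. We know of no other proof of their theorem. Related one-shot iterations are analysed in [BHV24] by locating eigenvalues, which leads to step size conditions of a different kind.

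In the proof below, no block of $M$ or $M^2$ is computed. We write $M^3$ as a product that contains the factor $S_A-T_aHT_f$, and this factor is zero by (1.3). The splitting, the estimate of the third power and the factorization of $N$ are due to [IKSG]. We keep them because the constants of the theorem are defined through them, and we prove each of them here.

The tools behind the shortcut are classical. The nullspace formula for the leading block of an inverse saddle point matrix can be found in [BGL05]. The matrix $R$ is a constraint preconditioner for the auxiliary matrix $\tilde K$ of section 2, so the exponent three is what the minimal polynomial bounds of [KGW00, Log17] lead one to expect. Closely related preconditioners with exact constraint blocks are studied in [BS01, PR16]. Our contribution is the short derivation, which invokes none of these results.

Section 2 contains the proof, which covers Theorem 2.3, Corollary 2.4 and Theorem 4.1 of [IKSG] together. Section 3 summarizes it.

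**2. Convergence results.** The standing assumption is that $A_f$, $A_a$ and $B$ are invertible. Then $R$ is invertible, since the system $R\,(x,p,\lambda)=(g_1,g_2,g_3)$ is solved row by row:

$$
\lambda=A_a^{-1}g_1,\qquad p=B^{-1}(g_2-C_p^\top\lambda),\qquad x=A_f^{-1}(g_3-C_pp).
\tag{2.1}
$$

Following [IKSG], we set

$$
\tilde K:=\begin{bmatrix}H_x&H_{xp}&A_a\\H_{px}&H_p-S_A+B&C_p^\top\\A_f&C_p&0\end{bmatrix},\qquad
M:=R^{-1}(R-\tilde K),\qquad N:=R^{-1}(\tilde K-K).
$$

The iteration matrix of (1.2) is $G:=I-R^{-1}K=M+N$.

LEMMA 2.1. *We have $M^3=0$.*

**Proof.** The matrices $R$ and $\tilde K$ differ only in their leading $2\times2$ block:

$$
R-\tilde K=\operatorname{diag}(E,0),\qquad E:=\operatorname{diag}(0,S_A)-H.
$$

By (1.3), $T_aET_f=S_A-S_A=0$. For $g_3=0$, the formulas (2.1) say that $p=B^{-1}T_a\binom{g_1}{g_2}$ and $\binom xp=T_f\,p$. So the leading $2\times2$ block of $R^{-1}$ is $T_fB^{-1}T_a$, and

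$$
M^3=\big(R^{-1}\operatorname{diag}(E,0)\big)^3
=R^{-1}\operatorname{diag}\big(ET_fB^{-1}\,(T_aET_f)\,B^{-1}T_aE,\ 0\big)=0.\qquad\square
$$

Now fix any norm on $\mathbb R^{n_x}$, used for both $x$ and $\lambda$, and any norm on $\mathbb R^{n_p}$. We put $\|(x,p,\lambda)\|^2:=\|x\|^2+\|p\|^2+\|\lambda\|^2$ and give all matrices the induced norms. Euclidean norms give the setting of [IKSG, Theorems 2.3 and 4.1].

THEOREM 2.2. *Let $A_f$, $A_a$ and $B$ be invertible. Define*

$$
\varepsilon:=\max\big\{\|I-A_f^{-1}C_x\|,\ \|I-A_a^{-1}C_x^\top\|,\ \|I-B^{-1}S_A\|\big\},\qquad r:=\|N\|,
$$

$$
\theta:=\|(M+N)^2\|+\|M^2+NM\|+\|M\|^2,
$$

$$
\varphi:=\|\Phi\|,\qquad
\Phi:=\begin{bmatrix}A_f^{-1}C_pB^{-1}C_p^\top&-A_f^{-1}C_p&I\\-B^{-1}C_p^\top&I&0\\I&0&0\end{bmatrix}.
$$

*If $\theta\varphi\varepsilon<1$, then (1.1) has a unique solution, the iteration (1.2) converges to it from every starting point, and the convergence rate satisfies*

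$$
\rho(G)\le\kappa:=\sqrt[3]{\theta r}<1.
$$

**Proof.** For the right-hand side $(A_aw_1,Bw_2,A_fw_3)$, the formulas (2.1) return $\Phi w$. For any $v=(x,p,\lambda)$, the vector $(\tilde K-K)v$ is such a right-hand side, with

$$
w=\big((I-A_a^{-1}C_x^\top)\lambda,\ (I-B^{-1}S_A)p,\ (I-A_f^{-1}C_x)x\big),\qquad \|w\|\le\varepsilon\|v\|.
$$

Thus $Nv=\Phi w$, and so $r\le\varphi\varepsilon$. Since $N=G-M$, lemma 2.1 gives

$$
G^3=(G^3-G^2M)+(G^2M-MGM)+(MGM-M^3)=G^2N+N(GM)+MNM.
$$

Taking norms, we obtain

$$
\rho(G)^3\le\|G^3\|\le\theta r\le\theta\varphi\varepsilon<1.
$$

Hence $K=R(I-G)$ is invertible, and the errors $v^k+K^{-1}d=G^k(v^0+K^{-1}d)$ tend to zero. $\square$

REMARK 1. *The last step needs only $\theta r<1$, so it also proves [IKSG, Lemma 2.2].*

REMARK 2. *As observed in [IKSG], the hypothesis can be met whenever $C_x$ and the exact reduced Hessian $S$ are invertible. Here $S$ is the value of (1.3) for $A_f=C_x$ and $A_a=C_x^\top$. Indeed, $\theta\varphi\varepsilon$ depends continuously on $(A_f,A_a,B)$ and vanishes at $(C_x,C_x^\top,S)$.*

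For symmetric problems, a suitable choice of norm turns $\varepsilon$ and $\varphi$ into spectral radii.

COROLLARY 2.3. *Let $H$ and $C_x$ be symmetric, and let $A_f=A_a=A$ and $B$ be symmetric positive definite. Compute $\theta$ and $r$ with the norms $\|A^{1/2}\cdot\|_2$ on $\mathbb R^{n_x}$ and $\|B^{1/2}\cdot\|_2$ on $\mathbb R^{n_p}$. If*

$$
\theta\,\rho(\Phi)\,\max\big\{\rho(I-A^{-1}C_x),\ \rho(I-B^{-1}S_A)\big\}<1,
$$

*then the conclusions of theorem 2.2 hold.*

**Proof.** Put $D:=\operatorname{diag}(A,B,A)$, so that $\Phi=R^{-1}D$. The matrices $A-C_x$, $B-S_A$ and $DR^{-1}D$ are symmetric. Therefore $I-A^{-1}C_x$, $I-B^{-1}S_A$ and $\Phi$ are self-adjoint in the inner products given by $A$, $B$ and $D$, respectively. Their norms equal their spectral radii, and theorem 2.2 applies. $\square$

This is [IKSG, Corollary 2.4], with cross-terms allowed. The constant $\bar\varphi$ used there is the spectral radius of $D^{1/2}\Phi D^{-1/2}$, which equals $\rho(\Phi)$. That statement prints $\bar\theta=\theta\bar\varphi$ in the formula for $\kappa$, while its proof and the accompanying table use $\theta$, as we do. Since $\bar\varphi=\|\Phi\|\ge1$, the bound with $\theta$ is the stronger one.

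**3. Conclusions.** For invertible $A_f$, $A_a$ and $B$, the convergence theorem of [IKSG] follows, with its original constants, from three facts:

- The substitution (2.1) yields both the leading block of $R^{-1}$ and the bound $\|N\|\le\varphi\varepsilon$.
- The definition of $S_A$ gives $T_aET_f=0$, and hence $M^3=0$.
- A telescoping sum gives $\|G^3\|\le\theta\|N\|$.

The proof also shows why the consistent Schur complement appears: $X=S_A$ is the only matrix for which $T_a(\operatorname{diag}(0,X)-H)T_f$ vanishes. The convergence condition is the same as in [IKSG], and we make no claim that it is necessary.
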